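# Unbiased Entropy Estimation Using Brownian-Weighted Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the Shannon entropy $H$ of a data stream $A\in\mathbb R^D$ whose entries may be negative. The correlated stable projections of Li and Zhang give a biased estimator for this problem. Its variance bound contains a high moment of $\log(1/p_i)$, where $p_i=|A_i|/\|A\|_1$, and diverges as the bias tends to zero. We construct a linear sketch with $O(k)$ counters in expectation and an **exactly unbiased** estimator with variance $O((1+M)^2/k)$, where $M=\sum_i p_i|\log(1/p_i)-H|$. The bound does not involve $D$. It can be smaller by a factor of order $\log D$ than the variance of the average of $k$ exact samples of $\log(1/p_i)$. We also prove that it is optimal near **every** vector with $e^H\ge 500k$: no linear sketch with $k$ counters does better, beyond a constant factor, on all vectors whose entries have magnitudes within a factor of two of those of $A$. Both results are for real-valued counters with free access to the random projections.

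## 1 Introduction

Entropy is a standard statistic for monitoring network traffic. When two streams are compared, as in the analysis of origin-destination flows [17], one needs the entropy of a signed vector. This paper determines how the accuracy of linear sketches for this task depends on the data, for sketches smaller than a constant fraction of the effective support size $e^H$.

### 1.1 Data Streams

In the **general turnstile model**, a vector $A\in\mathbb R^D$ receives additive updates of either sign. A **linear sketch** maintains $A\mathbf R$ for a random matrix $\mathbf R$ drawn independently of $A$. Each column of $\mathbf R$ costs one counter. As in the analysis of [10], counters are real numbers and the randomness defining $\mathbf R$ is available on demand. We do not study bit complexity or update time.

Throughout, $A\ne0$ and sums over $i$ run over its support. Define

$$F=\sum_i|A_i|,\qquad p_i=\frac{|A_i|}F,\qquad L_i=\log\frac1{p_i},$$

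$$H=\sum_ip_iL_i,\qquad V=\sum_ip_i(L_i-H)^2,\qquad M=\sum_ip_i|L_i-H|.$$

Note that $M\le\min(\sqrt V,2H)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 1.2 Entropy Estimation Using Stable Random Projections

Symmetric stable projections [4] estimate the moments $\sum_i|A_i|^\alpha$, and $H$ is determined by their behavior near $\alpha=1$. Zhao et al. [17] used two independently estimated moments. Harvey, Nelson and Onak [3] interpolated between several. For general streams of length polynomial in $D$, their method achieves additive error $\epsilon$ with $\tilde O(\epsilon^{-2}\log^2D)$ counters. This is the best published worst-case bound we know of, and the method remains the basis of recent work [16].

Li and Zhang [10] generated the projections for $\alpha=1$ and $\alpha=1+\Delta$ from the same random numbers. For fixed $\gamma\in(0,1/2)$ and an integer $m\ge1/\gamma$, their Lemmas 3 and 4 bound the leading term of the variance by

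$$O_{\gamma,m}\!\left(\frac{1+\widetilde H_{2m}^2}{k\,\Delta^{1-2\gamma+1/m}}\right),\qquad \widetilde H_{2m}=\Big(\sum_ip_iL_i^{2m}\Big)^{1/(2m)}. \tag{1}$$

Their estimator targets the Tsallis entropy, which approaches $H$ as $\Delta\to0$. In that limit (1) diverges. Moreover, $\widetilde H_{2m}^2\ge H^2+V$.

### 1.3 Our Proposal

Our first result removes both $\Delta$ and the bias. It also replaces the uncentered $2m$-th moment in (1) by the centered first moment.

**Theorem 1.** *For all $D,k\ge1$ there is a linear sketch with $149k$ counters in expectation and an estimator $\hat H$ such that, for every nonzero $A\in\mathbb R^D$,*

$$E\hat H=H,\qquad Var(\hat H)\le C\,\frac{(1+M)^2}k .$$

*A possibly biased variant always uses at most $227k$ counters and satisfies $E(\hat H-H)^2\le C(1+M)^2/k$.*

The sketch needs no prior knowledge of $F$, $H$ or $M$. The median of $O(\log(1/\delta))$ independent copies has error $O((1+M)/\sqrt k)$ with probability at least $1-\delta$.

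Our second result is a matching local lower bound. Let

$$\mathcal N(A)=\{A':\ |A_i|/2\le|A_i'|\le2|A_i|\ \text{ for } 1\le i\le D\}.$$

**Theorem 2.** *Let $A\ne0$ and $1\le k\le e^{H(A)}/500$. Consider any linear sketch with at most $k$ counters in expectation and any measurable estimator $\hat H$ based on it. Both may be designed with knowledge of $A$. Then*

$$\sup_{A'\in\mathcal N(A)}E_{A'}\big(\hat H-H(A')\big)^2\ \ge\ c\,\frac{(1+M(A))^2}k .$$

For $A'\in\mathcal N(A)$ we have $p_i'/p_i\in[1/4,4]$. Hence $M(A')\le2\sum_ip_i'|L_i'-H(A)|\le8(M(A)+\log4)$. It follows that, for $149\le k\le e^{H(A)}/500$, the minimax mean square error of $k$ counters on $\mathcal N(A)$ is $\Theta((1+M(A))^2/k)$. One sketch attains this order at all such $A$ simultaneously.

Some restriction on $k$ is necessary. A flat vector has $e^H=D$, and $D$ counters store any vector exactly.

### 1.4 Nonnegative Streams and Other Related Work

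For nonnegative streams, one counter gives $F$ exactly. Skewed stable projections then need only $O(\epsilon^{-2})$ counters [9, 1]. Clifford and Cosma [1] introduced the idea of working directly at $\alpha=1$ in that setting.

Several of our tools come from earlier work. The projections are LePage series [8]. Pettie and Wang [12] developed sketches from general Lévy processes observed at geometrically spaced times. Removing bias by sampling one term of a series follows McLeish [11] and Rhee and Glynn [13]. The lower bound uses the integration by parts behind the van Trees inequality [2], which was applied to sketched least squares in [14]. The new ingredients are the Brownian weight and its exact bias correction (Section 4), and the local lower bound for entropy (Section 5).

### 1.5 Why the Mean Absolute Deviation?

We have $\partial H/\partial\log|A_i|=p_i(L_i-H)$. Thus $M$ measures the sensitivity of $H$ to relative changes in the entries. A natural benchmark is to draw $k$ indices from $p$ and average their exact values $L_i$, which gives variance $V/k$. The table compares the orders of these quantities.

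| Data | $H^2$ | $1+V$ | $(1+M)^2$ |
|---|---|---|---|
| Magnitudes $i^{-z}$, for fixed $0\le z<1$ | $\log^2D$ | $1$ | $1$ |
| $\sqrt D$ equal entries hold mass $1-1/\log D$; the others are equal | $\log^2D$ | $\log D$ | $1$ |
| One entry holds mass $1/2$; the others are equal | $\log^2D$ | $\log^2D$ | $\log^2D$ |

In the first two rows, $O(\epsilon^{-2})$ counters suffice, whatever the signs. In the third row, Theorem 2 shows that the factor $\log^2D$ is unavoidable for $k\le c\sqrt D$.

## 2 The Proposed Algorithm

### 2.1 Weighted Stable Projections

A **cell of rate $\rho$** consists of independent Poisson processes $\Pi_1,\dots,\Pi_D$ on $\mathbb R$ with intensity $\rho e^{-t}dt$. Each point $t\in\Pi_i$ carries an independent mark $G_{i,t}\sim N(0,I_3)$. Call a function $f$ *admissible* if it is continuous and grows at most polynomially. For such $f$, put

$$X(f)=\sum_iA_i\sum_{t\in\Pi_i}e^tf(t)\,G_{i,t}\ \in\mathbb R^3. \tag{2}$$

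The inner sum is taken in decreasing order of $t$. It converges almost surely, because the $n$-th point satisfies $e^t\sim\rho/n$.

The vector $X(f)$ is linear in $A$ and occupies three counters. We write $X_1(f)$ for its first coordinate. It is also linear in $f$. Hence, after the stream has ended, we can evaluate $X$ on any linear combination of the stored functions.

For $\rho=1$, $X_1(1)$ is a Cauchy projection. The same series with $f(t)=e^{(1/\alpha-1)t}$ is symmetric $\alpha$-stable, and $X(t)$ is its termwise derivative in $1/\alpha$ at $\alpha=1$. The pair $(X(1),X(t))$ therefore plays the role of the correlated pair in [10].

### 2.2 The Recommended Estimator

The estimator uses a few fixed functions and constants. Let $\psi(x)=\sin|x|/|x|$ on $\mathbb R^3$, and let

$$\kappa(y)=e^y\exp(-e^{2y}/2),\qquad \sigma=\int\kappa(y)\,dy=\sqrt{\pi/2},\qquad \beta=\frac1\sigma\int y\,\kappa(y)\,dy .$$

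For $y>0$, let $\Phi(\ell,y)=\mathrm{sign}(\ell)\,(y/|\ell|)^4e^{-y/|\ell|}/24$, with $\Phi(0,y)=0$. Define

$$q(v)=\int_0^\infty\Phi\big(v-\log(1+y),\,y\big)\,dy,\qquad r(v)=v-\beta-q(v). \tag{3}$$

Lemma 4 below shows that $r'\in L^2(\mathbb R)$.

The sketch consists of $k$ independent **blocks**. Each block maintains the following independent parts during the same pass.

- **Pilot.** There are 34 cells of rate 1. Each stores $X_1(1)$ and $X_1(t)$.
- **Normalizer.** One cell $X^{(0)}$ of rate 1 stores $X^{(0)}(1)$.
- **Chain.** Draw $n\ge1$ with probability $2^{-n}$, and independently draw a two-sided standard Brownian motion $B:\mathbb R\to\mathbb R^{10}$. Take independent cells $X^{(1)},\dots,X^{(n)}$, where $X^{(j)}$ has rate $2^{-j}$. Each stores (2) for the 13 functions $1,\ t,\ B_1(t),\dots,B_{10}(t),\ |B(t)|^2$. The path $B$ is shared by all coordinates $i$ and all cells of the chain.

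A block has $71+39n$ counters, which is 149 in expectation. It is decoded in three steps.

**Step 1.** Let $h$ be the median of $X_1(t)/X_1(1)$ over the first 17 pilot cells. Let $1/s$ be the median of $|X_1(t-h)|$ over the other 17.

**Step 2.** Put $\ell=t-h$ and

$$w=1+\tfrac12|B(t)-B(h)|^2,\qquad f_*=r(0)+I\,\big(B_1(t)-B_1(h)\big), \tag{4}$$

where $I=\int r'(t-h)\,dB_1(t)$. This is a Wiener integral, since $h$ is independent of $B$. The functions $\ell,w,f_*$ are all linear combinations of the stored functions. For two such combinations $f_0,f$, define

$$Y(f_0,f)=-4^n\big\langle X^{(n)}(f),\nabla\psi(X^{(n)}(f_0))\big\rangle\prod_{j=1}^{n-1}\big(1-\psi(X^{(j)}(f_0))\big). \tag{5}$$

Compute $\hat N=\big(Y(sw,s\ell)+Y(s,sf_*)\big)/\sigma$.

**Step 3.** Output

$$\hat H_{\rm block}=h+\log\frac{s\,|X_1^{(0)}(1)|}{\sigma}+\frac{\sigma^3\hat N}{s\,|X^{(0)}(1)|}. \tag{6}$$

The estimator $\hat H$ is the average of (6) over the $k$ blocks.

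## 3 The Derivative Estimator

We first analyze (5) for deterministic functions. In this section $w$ and $f$ are arbitrary admissible functions with $\inf w>0$. Define

$$\Lambda(f)=\sum_i\int\big(1-e^{-A_i^2e^{2t}f^2/2}\big)e^{-t}dt,$$

$$\Lambda'(w;f)=\sum_i\int A_i^2e^twf\,e^{-A_i^2e^{2t}w^2/2}dt,\qquad \Xi(w;f)=\sum_i\int\frac{A_i^2e^tf^2}{1+A_i^2e^{2t}w^2}\,dt .$$

### 3.1 Theoretical Analysis

We use two standard facts about a Poisson process $\Pi$ with intensity $\nu$ [7]. The Laplace formula states that $E\exp(-\sum_{t\in\Pi}g(t))=\exp(-\int(1-e^{-g})d\nu)$ for $g\ge0$. The Mecke formula states that $E\sum_{t\in\Pi}g(t,\Pi)=\int Eg(t,\Pi\cup\{t\})\,d\nu$ for nonnegative or integrable $g$.

**Lemma 1.** *In a cell of rate $\rho$, the characteristic function of $X(f)$ at $z\in\mathbb R^3$ is $e^{-\rho\Lambda(|z|f)}$, and $E\psi(X(f))=e^{-\rho\Lambda(f)}$. The statistic $S=-\langle X(f),\nabla\psi(X(w))\rangle$ satisfies*

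$$ES=\rho\,\Lambda'(w;f)\,e^{-\rho\Lambda(w)},\qquad ES^2\le C\rho\,\Xi(w;f).$$

*Proof.* Let $Q(w,f)=\sum_iA_i^2\sum_{t\in\Pi_i}e^{2t}w(t)f(t)$ and $Q=Q(w,w)$. Given the points, $X(f)\sim N(0,Q(f,f)I_3)$, so the Laplace formula gives the characteristic function. The value $\psi(x)$ is the average of $\cos\langle z,x\rangle$ over unit vectors $z$, which gives $E\psi(X(f))$.

Given the points, write $X(f)=bX(w)+Z$ with $b=Q(w,f)/Q$. Then $Z\sim N(0,\tau^2I_3)$ is independent of $X(w)$, and $b^2Q+\tau^2=Q(f,f)$. Since $|\nabla\psi(x)|\le C/(1+|x|)$, we may differentiate $E[\psi(yX(w))\mid\Pi]=e^{-y^2Q/2}$ at $y=1$. This gives

$$E[S\mid\Pi]=bQe^{-Q/2}=Q(w,f)e^{-Q/2}.$$

For $G\sim N(0,I_3)$ we have $E|G|^{-2}=1$. The gradient bound therefore yields

$$E[S^2\mid\Pi]\le C\big(b^2\min(1,Q)+\tau^2\min(1,1/Q)\big)\le\frac{C\,Q(f,f)}{1+Q}\le C\sum_i\sum_{t\in\Pi_i}\frac{A_i^2e^{2t}f^2}{1+A_i^2e^{2t}w^2}.$$

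Apply the Mecke formula to both displays. $\square$

The chain removes the unknown factor $e^{-\rho\Lambda(w)}$ at a cost that is only polynomial in $\Lambda(w)$.

**Lemma 2.** *We have $EY(w,f)=\Lambda'(w;f)$ and $EY(w,f)^2\le C\,\Xi(w;f)\,(1+\Lambda(w))^3$.*

*Proof.* Abbreviate the three quantities by $\Lambda',\Xi,\Lambda$, and let $\phi_j=\exp(-2^{-j}\Lambda)$. Since $0\le1-\psi\le2$,

$$E\big(1-\psi(X^{(j)}(w))\big)^2\le2(1-\phi_j)\le2\min(1,2^{-j}\Lambda).$$

Lemma 1 and independence give

$$EY^2\le C\,\Xi\sum_{n\ge1}8^n\prod_{j<n}\min(1,2^{-j}\Lambda).$$

Let $j_0=\lceil\log_2(1+\Lambda)\rceil$. For $n=j_0+1+d$ with $d\ge0$, the product is at most $2^{-d(d+1)/2}$. The sum is therefore at most $C8^{j_0}\le C(1+\Lambda)^3$.

For the mean, Lemma 1 gives $EY=\Lambda'\sum_n\phi_n\prod_{j<n}(1-\phi_j)$. This series telescopes to $1-\prod_{j\ge1}(1-\phi_j)=1$. $\square$

Now fix $s>0$ and $h\in\mathbb R$, and use $\ell=t-h$ as the variable of integration. Put

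$$a_i=s|A_i|,\quad \theta=sF,\quad \lambda_i=-\log a_i-h,\quad N=\sum_ia_i\lambda_i,\quad K=\sum_ia_i(1+|\lambda_i|).$$

Since $\lambda_i=L_i-\log\theta-h$, we have

$$H=h+\log\theta+N/\theta. \tag{7}$$

Let $\chi(x)=\min(x,1/x)$, with $\chi(0)=0$. The identity $a_ie^t=e^{\ell-\lambda_i}$ gives

$$\Lambda'(sw;sf)=\sum_ia_i\int f\,\kappa(\ell+\log w-\lambda_i)\,d\ell. \tag{8}$$

Since $(1-e^{-x^2/2})/x\asymp x/(1+x^2)\asymp\chi(x)$, it also gives

$$\Lambda(sf)\asymp\sum_ia_i\int|f|\,\chi(e^{\ell-\lambda_i}|f|)\,d\ell,\qquad \Xi(sw;sf)\asymp\sum_ia_i\int\frac{f^2}w\,\chi(e^{\ell-\lambda_i}w)\,d\ell. \tag{9}$$

**Lemma 3.** *Let $u=1+|\ell|$. For every $\lambda\in\mathbb R$,*

$$c(1+|\lambda|)\le\int|\ell|\,\chi(e^{\ell-\lambda}|\ell|)\,d\ell\le\int u\,\chi(e^{\ell-\lambda}u)\,d\ell\le C(1+|\lambda|).$$

*In particular, $\Lambda(s\ell)\asymp K$.*

*Proof.* The middle inequality holds because $y\chi(zy)=\min(zy^2,1/z)$ is nondecreasing in $y$.

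For the lower bound, the map $v=\ell+\log|\ell|$ is an increasing bijection of $\{|\ell|\ge1\}$ onto $\{|v|\ge1\}$. On this set $dv/d\ell\le2$ and $|\ell|\ge|v|/2$. The first integral is thus at least $\frac14\int_{|v|\ge1}|v|e^{-|v-\lambda|}dv\ge c(1+|\lambda|)$.

For the upper bound, the range $|\ell|\le1$ contributes at most 3. On $|\ell|\ge1$, the increasing map $v=\ell+\log u$ satisfies $dv/d\ell\ge1/2$ and $|v|\ge(1-\log2)|\ell|$. This range contributes at most $C\int|v|e^{-|v-\lambda|}dv\le C(1+|\lambda|)$. $\square$

### 3.2 The Limitation of a Constant Weight

Take $w=1$ and $f=\ell-\beta$. By (8) and Lemma 2, $Y(s,sf)/\sigma$ is already unbiased for $N$. However, (9) gives $\Xi\asymp\sum_ia_i(1+\lambda_i^2)$. The resulting bound involves the second moment $V$. To replace $V$ by $M$, we need a weight that grows like $|t-h|$.

## 4 The Brownian-Weighted Estimator

The center $h$ is not known until the stream ends, and the functions $|t-h|$ span an infinite-dimensional space. We use the classical fact that the line with the metric $|t-h|^{1/2}$ embeds in Hilbert space [15], with Brownian motion as the embedding. The random function $|B(t)-B(h)|^2$ has typical size $|t-h|$. For a fixed path, it lies in a space of dimension 12 that does not depend on $h$.

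This weight introduces the shift $\log w$ in (8), and hence a bias. The function $f_*$ cancels that bias exactly.

### 4.1 Theoretical Analysis

**Lemma 4.** *The function $r$ in (3) is locally absolutely continuous, and $r'\in L^2(\mathbb R)$.*

*Proof.* The integral defining $q$ converges because $|\Phi(\ell,y)|\le C\min(1,\ell^2/y^2)$. For $y>0$, the function $\Phi(\cdot,y)$ is smooth, and

$$\partial_\ell\Phi(\ell,y)=\frac{J(y/|\ell|)}y,\qquad J(g)=\frac{(g-4)g^5e^{-g}}{24}.$$

We have $\int_0^\infty J(g)\,dg/g=(120-96)/24=1$ and $|J(g)|+|gJ'(g)|\le C\chi(g)$. Write $b=\log(1+y)$ and $\ell=v-b$, and consider

$$q_1(v)=\int_0^\infty J(y/|\ell|)\,\frac{dy}y .$$

Suppose first that $0<|v|\le2$. For $y\le|v|/2$ we have $y/|\ell|\le2y/|v|$. For $|v|/2<y\le1$ we use $|J|\le C$. For $y>1$ we have $|\ell|/y\le(2+b)/y$. Adding the three ranges gives

$$\int_0^\infty|J(y/|\ell|)|\,\frac{dy}y\le C\big(1+\log(2/|v|)\big). \tag{10}$$

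Suppose next that $|v|>2$. We claim that

$$\big|J(y/|\ell|)-J(y/|v|)\big|\le C\,\frac b{|v|}\,\chi(y/|v|).$$

If $b\le|v|/2$, then $|\log(|\ell|/|v|)|\le2b/|v|\le1$, and the claim follows from the bound on $gJ'(g)$. If $b>|v|/2$, then $|\ell|\le3b$ and $|v|\le2b$, so both terms are at most $Cb/y$ in absolute value. In this case also $y>|v|/2$, so $|v|/y\le4\chi(y/|v|)$. The claim follows again.

Integrate the claim against $dy/y$. Substituting $y=|v|g$ and using $\log(1+|v|g)\le\log(1+|v|)+\log(1+g)$, we obtain

$$|q_1(v)-1|\le\int_0^\infty\big|J(y/|\ell|)-J(y/|v|)\big|\,\frac{dy}y\le C\,\frac{\log(1+|v|)}{|v|}. \tag{11}$$

By (10) and (11), $\int|\partial_\ell\Phi(v-b,y)|\,dy$ is locally integrable in $v$. Fubini's theorem then shows that $q$ is locally absolutely continuous with $q'=q_1$. The same two bounds show that $r'=1-q_1$ is square integrable. $\square$

**Lemma 5.** *For every fixed $s>0$ and $h\in\mathbb R$, we have $E\hat N=N$ and $E\hat N^2\le C(1+K)^4$.*

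*Proof.* The functions $w$ and $f_*$ in (4) are almost surely admissible. We apply Lemma 2 conditionally on $B$.

*Second moment.* For fixed $\ell\ne0$ we have $w=1+|\ell|g$, where $g$ has the Gamma density $g^4e^{-g}/24$. In particular, $Eg^{12}$ and $Eg^{-4}$ are finite. The ratio $w/u$ lies between 1 and $g$. Hence, for every $z>0$,

$$w\,\chi(zw)\le(1+g^2)\,u\,\chi(zu),\qquad \frac{\ell^2}w\,\chi(zw)\le(1+g^{-2})\,u\,\chi(zu).$$

Let $\|\cdot\|_p$ denote the $L^p$ norm over $B$. Minkowski's integral inequality, (9) and Lemma 3 give

$$\|\Lambda(sw)\|_6\le CK,\qquad\|\Xi(sw;s\ell)\|_2\le CK.$$

By Lemma 2 and the Cauchy–Schwarz inequality, $EY(sw,s\ell)^2\le CK(1+K)^3$.

The variable $I$ is Gaussian with variance $\int(r')^2<\infty$. Hence $Ef_*^2\le C(1+|\ell|)$, and (9) gives

$$E\,\Xi(s;sf_*)\le C\sum_ia_i\int(1+|\ell|)e^{-|\ell-\lambda_i|}d\ell\le CK.$$

Also $\Lambda(s)=\theta\int_0^\infty(1-e^{-x^2/2})x^{-2}dx=\sigma\theta\le\sigma K$. Thus $EY(s,sf_*)^2\le CK(1+K)^3$ as well.

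*Mean.* By definition, $\Phi(\ell,y)$ is $\ell$ times the density of $w-1$ at $y$. Substituting $v=\ell+\log(1+y)$ gives

$$E\int\ell\,\kappa(\ell+\log w-\lambda)\,d\ell=\int q(v)\,\kappa(v-\lambda)\,dv .$$

Fubini's theorem applies here by Lemma 3. Indeed, $\kappa(y)\le e^{-|y|}$, so the integrand on the left is at most $(g+g^{-1})\,u\,\chi(e^{\ell-\lambda}u)$ in absolute value.

For either sign of $\ell$, the isometry of the Wiener integral gives $Ef_*=r(0)+\int_0^\ell r'=r(\ell)$. Combining these facts with (8),

$$\sigma E\hat N=\sum_ia_i\int(q+r)(v)\,\kappa(v-\lambda_i)\,dv=\sum_ia_i\int(v-\beta)\,\kappa(v-\lambda_i)\,dv=\sigma N.\qquad\square$$

Thus $\hat N$ is unbiased whatever the pilot returns. The pilot affects only the variance.

**Lemma 6.** *For the random $h$ and $s$ of Step 1, $E\big[(1+K)^4/\theta^2\big]\le C(1+M)^2$.*

*Proof.* Fix $h$ and regard $K=K(s)$ as a function of $s$. It increases continuously from 0 to $\infty$. For $z>0$ it satisfies

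$$\frac{z\,K(s)}{1+|\log z|}\le K(zs)\le z\,(1+|\log z|)\,K(s). \tag{12}$$

Define $s_h$ by $K(s_h)=1$, and put $\theta_h=s_hF$. We have

$$\theta\le K\le\theta\,(1+M+|h-H|+|\log\theta|).$$

So $\theta_h\le1$, and the inequality $\log x\le x/2$ gives

$$1/\theta_h\le2(1+M+|h-H|). \tag{13}$$

In a cell of rate 1, let $Z_h=s_hX_1(t-h)$. By Lemmas 1 and 3, its characteristic function $\varphi$ satisfies $-\log\varphi(z)\asymp K(|z|s_h)$. The lower bound in (12) gives $\int\varphi\le C$, so $Z_h$ has a density bounded by $C$. The upper bound in (12) controls the tail through the truncation inequality $P(|Z_h|>x)\le\frac x2\int_{-2/x}^{2/x}(1-\varphi)$. Thus, for all $x>0$,

$$P(|Z_h|<x)\le Cx,\qquad P(|Z_h|>x)\le Cx^{-1/2}. \tag{14}$$

Each ratio in Step 1 satisfies

$$\frac{X_1(t)}{X_1(1)}-H=\frac{Z_H}{\theta_H\,X_1(1)/F},$$

and $X_1(1)/F$ is Cauchy with scale $\sigma$. Let $x\ge1$. By (13), this deviation can exceed $2(1+M)x$ in absolute value only if $|Z_H|>\sqrt x$ or $|X_1(1)|/F<1/\sqrt x$. This has probability at most $Cx^{-1/4}$. For the median to deviate that far, nine of the 17 ratios must do so, which has probability at most $Cx^{-9/4}$. Therefore

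$$E(h-H)^2\le C(1+M)^2. \tag{15}$$

Given $h$, the variable $\mu=s_h/s$ is the median of 17 independent copies of $|Z_h|$. By (14), $P(\mu<x\mid h)\le Cx^9$ and $P(\mu>x\mid h)\le Cx^{-9/2}$. Hence $E[\mu^2+\mu^{-6}\mid h]\le C$. Monotonicity and (12) give $K(s)\le\max(1,\mu^{-2})$. Since $\theta=\theta_h/\mu$,

$$(1+K)^4/\theta^2\le C(\mu^2+\mu^{-6})/\theta_h^2.$$

Take expectations and use (13) and (15). $\square$

### 4.2 Proof of Theorem 1

The vector $X^{(0)}(1)$ has characteristic function $e^{-\sigma F|z|}$. It is therefore distributed as $\sigma FG/|G_0|$, where $G\sim N(0,I_3)$ and $G_0\sim N(0,1)$ are independent. Put

$$\zeta=\log\frac{|X_1^{(0)}(1)|}{\sigma F},\qquad U=\frac{\sigma^3F}{|X^{(0)}(1)|}.$$

The variable $\zeta$ is the logarithm of an absolute standard Cauchy variable, so $E\zeta=0$ and $E\zeta^2=\pi^2/4$. Since $E|G_0|=E|G|^{-1}=1/\sigma$ and $E|G|^{-2}=1$, we have $EU=1$ and $EU^2=\sigma^4$. By (6) and (7),

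$$\hat H_{\rm block}-H=\zeta+(\hat NU-N)/\theta .$$

The pilot, the normalizer and the chain are independent. By Lemma 5, given the pilot, this error has mean zero and second moment at most $C+C(1+K)^4/\theta^2$. By Lemma 6, its unconditional second moment is at most $C(1+M)^2$. It is thus integrable and has mean zero. Averaging $k$ blocks proves the first assertion.

For the second, draw the $k$ chain lengths conditionally on their sum being at most $4k$. By Markov's inequality this event has probability at least $1/2$, so the mean square error at most doubles. The number of counters is then at most $71k+39\cdot4k=227k$. $\square$

## 5 The Lower Bound

We perturb the magnitudes in a direction that increases the entropy. When the signs are random, the sketch sees only a small part of this perturbation. Subtracting that part leaves a direction along which the entropy changes and the sketch does not.

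### 5.1 Theoretical Analysis

**Lemma 7.** *Suppose that $M\ge1/20$ and $1\le k\le e^H/160$. For any sketch and estimator as in Theorem 2, the supremum of the mean square error over $\{A':\frac34|A_i|\le|A_i'|\le\frac54|A_i|\text{ for }1\le i\le D\}$ is at least $c(1+M)^2/k$.*

*Proof.* Let $\eta\in(0,1/8]$ be a constant to be chosen, and put $c_i=1\{L_i>H\}$. Let the $\varepsilon_i$ be independent uniform signs. Independently, let $\xi_0$ and the $\xi_i$ be i.i.d. with density $\eta^{-1}\cos^2(\pi x/(2\eta))$ on $[-\eta,\eta]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2/\eta^2$. Take the random input

$$A_i'=\varepsilon_i|A_i|\,b_i,\qquad b_i=1+\xi_i+c_i\xi_0 .$$

It suffices to bound the mean square error averaged over this input, and we may assume that it is finite.

*A direction the sketch cannot see.* Fix the randomness of the sketch and the estimator, and write $\circ$ for the entrywise product. The sketch is a linear function of $\varepsilon\circ b$. Let $P$ be the orthogonal projection onto the orthogonal complement of its kernel. Then $P$ is independent of $(\varepsilon,\xi)$, and $E\,\mathrm{tr}P\le k$. For fixed $\varepsilon$, define a direction $d$ in $\xi$-space by

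$$d_0=1,\qquad d_i=-\varepsilon_i\big(P(\varepsilon\circ c)\big)_i .$$

Along $d$, the vector $\varepsilon\circ b$ moves with velocity $\varepsilon\circ c-P(\varepsilon\circ c)$, which lies in the kernel. So $\hat H$ is constant on every line parallel to $d$.

Let $\Omega$ be minus the derivative along $d$ of the log-density of $\xi$. Integration by parts on these lines gives

$$E\big[(H(A')-\hat H)\,\Omega\big]=E\,\partial_dH(A').$$

Averaging over the signs, $E|P(\varepsilon\circ c)|^2=E\sum_ic_iP_{ii}\le k$. Hence $E\Omega^2=\pi^2\eta^{-2}E|d|^2\le\pi^2\eta^{-2}(k+1)$. By the Cauchy–Schwarz inequality,

$$E\big(\hat H-H(A')\big)^2\ge\frac{\eta^2\,\big(E\,\partial_dH(A')\big)^2}{\pi^2(k+1)}. \tag{16}$$

*The change in entropy.* Let primes denote the quantities of $A'$. Direct differentiation gives

$$g_i:=\frac{\partial H(A')}{\partial b_i}=\frac{p_i\,(L_i'-H')}{\sum_jp_jb_j}.$$

This does not depend on the signs. Averaging over them,

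$$E\,\partial_dH(A')=E\sum_ig_i(c_i+d_i)=E\sum_ig_ic_i(1-P_{ii}).$$

Since $|b_i-1|\le2\eta$, both $|L_i'-L_i|$ and $|p_i'/p_i-1|$ are at most $C\eta$. Therefore

$$|H'-H|=\Big|\sum_ip_i'(L_i'-L_i)+\sum_i(p_i'-p_i)(L_i-H)\Big|\le C\eta(1+M).$$

It follows that $\sum_i|g_i-p_i(L_i-H)|\le C_1\eta(1+M)$ for an absolute constant $C_1$.

Next, $\sum_ic_ip_i(L_i-H)=M/2$. Each term of this sum is at most $e^{-H}$, because $p_i(L_i-H)=e^{-H}xe^{-x}$ with $x=L_i-H$. Using $0\le P_{ii}\le1$, we obtain

$$E\,\partial_dH(A')\ge M/2-ke^{-H}-C_1\eta(1+M).$$

The assumptions give $ke^{-H}\le M/8$ and $1+M\le21M$. Choose $\eta$ so that $21C_1\eta\le1/8$. The right side is then at least $M/4$, and (16) completes the proof. $\square$

### 5.2 Proof of Theorem 2

If $M\ge1/20$, Lemma 7 applies directly. Suppose that $M<1/20$. We move to a nearby vector with a larger deviation.

Every $p_i$ is at most $1/3$. Otherwise $H\le\log3+3M$, which contradicts $e^H\ge500$. So some set $\mathcal J$ of coordinates has mass in $[1/3,2/3]$. Multiply the entries in $\mathcal J$ by $3/2$ to obtain $\tilde A$, and put $\delta=\log(3/2)$. Then $\tilde p_i/p_i\in[2/3,3/2]$, and $\tilde L_i=L_i-\delta\,1\{i\in\mathcal J\}+z$ for a constant $z\ge0$.

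For every real $y$ we have $\sum_ip_i|\delta\,1\{i\in\mathcal J\}-y|\ge\delta/3$. Consequently

$$M(\tilde A)\ge\tfrac23\big(\delta/3-M\big)>\tfrac1{20},\qquad H(\tilde A)\ge H-\tfrac32M-\delta\ge H-1 .$$

In particular $k\le e^{H(\tilde A)}/160$, so Lemma 7 applies to $\tilde A$. Its inputs satisfy $|A_i'|/|A_i|\in[3/4,15/8]$ on the support of $A$, so they lie in $\mathcal N(A)$. The resulting bound $c/k$ has the required order because $M<1/20$. $\square$

## 6 Conclusion

Correlated stable projections can estimate the Shannon entropy of a signed stream without bias. With a Brownian weight, the variance is $O((1+M)^2/k)$, so it depends only on the mean absolute deviation of $\log(1/p_i)$. For $149\le k\le e^H/500$, this is the local minimax rate among all linear sketches.

We have not optimized the constants, and we report no experiments. The construction uses exact Poisson series and Brownian paths. Finite-precision and derandomized versions are known for moment estimation [5, 6], and obtaining one here is left open. So is the local rate for $k$ beyond a constant fraction of $e^H$.
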